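\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}{Model}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
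\newcommand{\hg}{h_{\mathrm{gen}}}
\newcommand{\hw}{h_{\mathrm{rw}}}

\begin{document}

\title{Resolution limits for changepoints of every order\\ in network time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time series of latent position networks has a $k$th-order changepoint when the distribution of the $k$th increments of its latent position process changes. Existing guarantees cover changes that bend a Euclidean mirror or a similar second-moment summary. We determine the minimax localization rate for a general change of increment distribution, for every order and latent dimension, in dense and sparse networks. The rate is governed by the first moment, $r$, at which the two distributions differ. For $m$ networks with $n$ vertices and edge density $\rho$, put $\lambda=n\rho/m^{2k}$. For $r\ge2$ the minimax error is of order $1+(n\lambda^r)^{-1}$ time steps, under arbitrary dependence across time. For random walks we find a different rate, again with matching bounds. When $\lambda$ is polynomially small, only the moments of order below $r^*=\log(nm)/\log(1/\lambda)$ can be monitored in general, and independence of the increments raises this limit to $1+2kr^*$. All the estimators run in polynomial time.
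\end{abstract}

\tableofcontents

\section{Introduction}

Many repeatedly observed networks never stand still. Communication networks in organizations and connectivity networks in brain organoids differ from each observation to the next \cite{athreya,chen}. For such data the event of interest is a change in the way the network moves.

Chen, Lubberts, Athreya, Park and Priebe \cite{chen} made this precise. Each vertex follows an independent copy of an unobserved \emph{latent position process} (LPP), and inner products of latent positions give the edge probabilities. A \emph{$k$th-order changepoint} is a time at which the distribution of the $k$th increment of the LPP changes. They showed that a first-order changepoint can be localized when it puts a kink in a piecewise linear \emph{Euclidean mirror}, a curve computed from second moments of the LPP. They verified this condition for a scalar random walk whose drift changes.

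The definition is much broader than this result. It allows any order, any dimension, any change of distribution and any dependence between increments. Which of these changepoints can be found from the networks, and how precisely?

The difficulty is one of scale. When $m$ networks are sampled from a fixed time interval, a $k$th increment has size $m^{-k}$. One network, with $n$ vertices and edge density $\rho$, locates a vertex only to within about $(n\rho)^{-1/2}$. The signal-to-noise ratio for one increment is therefore
\begin{equation}\label{eq:lambda}
\lambda=\frac{n\rho}{m^{2k}}.
\end{equation}
Even for dense networks and $k=1$, it tends to zero once $m\gg\sqrt n$. We must then monitor the distribution of displacements that cannot be seen individually, in coordinates that each network determines only up to a rotation.

We show that the answer depends on the \emph{index} $r$ of the change, the order of the first moment at which the old and new distributions differ. Any two distinct distributions with bounded support have a finite index. Put
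\begin{equation}\label{eq:L}
L=\max\{1,\ \lambda^{-1/(2k)},\ m/(n\rho)\}.
\end{equation}
Theorems \ref{thm:gen} and \ref{thm:rw} give the following minimax localization errors, in time steps and up to constant factors.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $r=1$ & $r\ge2$\\
\hline
General processes (Model \ref{mod:gen}) & $1+(n\lambda)^{-1/(2k+1)}$ & $1+(n\lambda^r)^{-1}$\\
Random walks (Model \ref{mod:rw}) & $1+\sqrt{L/n}$ & $1+\sqrt{L^r/n}+L^{r-1}/n$\\
\hline
\end{tabular}
\end{center}

The first row requires no independence, mixing or Markov property. It allows an unknown number of changepoints, and it yields a test whose null hypothesis specifies no dynamics. The lower bounds show that some changepoints escape every method. For example, take dense networks, $k=1$ and $m=n$. For a general process, only a change in the mean increment can be localized consistently. For a random walk, changes of index up to four can be, and changes of index five cannot. For the random walk of \cite{chen}, the minimax error as a fraction of the time interval is
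\[
m^{-1}+n^{-3/4}m^{-1/2}.
\]

\subsection{Comparison to previous work}

Minimax theory for network changepoints has concentrated on zeroth-order changes, where the distribution of the network is constant between changepoints \cite{wyr,padilla}. Euclidean mirrors were introduced in \cite{athreya}. For the random walk of \cite{chen}, the bound proved there is of order $m^{-1/2}+\sqrt{m/n}\log n$, which vanishes only if $m\log^2n\ll n$. The subsequent paper \cite{misalign} studies vertex misalignment, and shows that a mirror can also reflect a change in the variance of a reflecting walk. Ezoe and Hisano \cite{ezoe} refine the mirror into second-moment trajectories and bound the resulting localization error, with consistency for $m=O((\log n)^{1/3})$. To our knowledge, no minimax lower bound was available for changepoints of positive order in an LPP, and no guarantee was available for changes of index $r\ge3$.

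For directly observed time series, Luo et al.\ \cite{luo} obtain optimal rates for changes in moment tensors under a mixing condition. The exponent $1/(2k+1)$ in our table is familiar from the estimation of a jump in the $k$th derivative of a regression function \cite{raimondo}.

Several of our tools come from elsewhere. That the first unmatched moment controls the distance between very noisy mixtures is well known; see \cite{bnr,wuyang}. Averaging a noisy walk over a window in which signal and noise balance is the pre-averaging idea of high-frequency statistics \cite{jacod}, used for volatility changepoints in \cite{bibinger}. The Lyapunov equation that removes rotations belongs to the quotient geometry of positive semidefinite matrices \cite{massart}, and the invisibility of rotations in dynamic networks is discussed in \cite{dallariva}. We also use Good's formula for cumulants \cite{good} and Prouhet's partition of the integers \cite{prouhet}.

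\subsection{Organization of paper}

Section \ref{sec:model} defines the two models. Section \ref{sec:analysis} constructs the estimators and states the minimax theorems and their consequences. Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Main model and prior results}\label{sec:model}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{2\to\infty}$ are the spectral norm, the Frobenius norm and the largest row norm, and $\circ$ is the entrywise product. Intervals of time consist of integers, and $\nabla f_t=f_t-f_{t-1}$.

The integers $d,k,r\ge1$ and the constants $B\ge4$ and $\gamma>0$ are fixed. Positive constants $C,c$ depend only on these, unless we say otherwise. All results are for sufficiently large $n$ along a sequence with
\begin{equation}\label{eq:regime}
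n,m\to\infty,\qquad \log m=o(n),\qquad nm\rho/\log n\to\infty .
\end{equation}
The last condition concerns the total degree of a vertex over the whole series. The average degree in a single network may tend to zero.

\subsection{Model formulation and key definitions}

\begin{definition}[LPP network time series]
An LPP is a process $(X_t)_{-k<t\le m}$ in $\R^d$ such that $\langle x,y\rangle\in[0,1]$ whenever $x,y$ lie in the support of the same $X_t$. Let $X^1,\dots,X^n$ be independent copies, and let $\bX_t$ be the matrix with rows $X_t^i$. We observe symmetric hollow matrices $\bA_t$. Given the trajectories, their entries above the diagonal are independent, with
\[
(\bA_t)_{ij}\sim\mathrm{Bernoulli}\big(\rho\langle X_t^i,X_t^j\rangle\big).
\]
The scale $\rho\in(0,1]$ is known.
\end{definition}

Put
\[
V_t^{(j)}=m^j\nabla^jX_t,\qquad \xi_t=V_t^{(k)},\qquad M_t=\EE\,\xi_t^{\otimes r},\qquad \mu_t=\EE X_t,\qquad \Sigma_t=\EE X_tX_t^\top .
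\]
Thus $\xi_t$ is the rescaled $k$th increment. We write $\bV_t^{(j)}=m^j\nabla^j\bX_t$.

\begin{definition}
An LPP is \emph{regular} if $\|V_t^{(j)}\|\le B$ for $0\le j\le k$ and $\Sigma_t\succeq B^{-1}I$, at all times. It is \emph{aligned} if every matrix $\EE X_{t-1}X_t^\top$ is symmetric.
\end{definition}

For $k=1$, the bound on the increments is the in-fill scaling of \cite{chen}.

\begin{remark}[Alignment is a choice of coordinates]
Replacing $X_t$ by $W_tX_t$, with $W_t$ orthogonal, does not alter the networks. Successive Procrustes rotations align any LPP, and every scalar LPP is already aligned. Some convention of this kind is necessary. Let $X_0=(1/2,Z)\in\R^3$, with $Z$ uniform on the circle of radius $1/4$. Keep $Z$ fixed until time $\tau$, and then rotate it by the angle $1/m$ at each step. The distribution of the first increment changes at $\tau$, but the distribution of the networks does not depend on $\tau$.
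\end{remark}

\begin{model}[General LPP with $k$th-order changepoints]\label{mod:gen}
The LPP is regular and aligned. There are times $0=\tau_0<\tau_1<\dots<\tau_{K+1}=m$, with $K\ge0$ and $\tau_{j+1}-\tau_j\ge D$, such that
\[
\|M_{\tau_j+1}-M_{\tau_j}\|\ge\gamma\qquad(1\le j\le K),
\]
and $\|M_s-M_t\|\le\gamma/20$ whenever $|s-t|\le D$ and $s,t$ lie in the same segment $(\tau_j,\tau_{j+1}]$.
\end{model}

This includes increments whose distribution is constant on each segment, as in \cite{chen}, and it also permits slow drift. The joint distribution of the increments is otherwise unrestricted.

\subsection{Random walk latent position processes}

\begin{model}[Random walk LPP with a $k$th-order changepoint]\label{mod:rw}
The LPP is regular, and $\xi_1,\dots,\xi_m$ are independent of each other and of $(X_t)_{t\le0}$. For some $\tau\in[m/B,m-m/B]$, they have distribution $F^-$ for $t\le\tau$ and $F^+$ for $t>\tau$. The moments of $F^-$ and $F^+$ of order below $r$ agree, and $\Gamma=M_{\tau+1}-M_\tau$ satisfies $\|\Gamma\|\ge\gamma$.
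\end{model}

Here $F^\pm$ and the initial distribution are unknown, and alignment is not required. The random walk of \cite{chen} has $d=k=r=1$ and Bernoulli increments.

\begin{remark}
The mirror and the iso-mirror of \cite{athreya,chen} are functions of the matrices $\EE X_sX_t^\top$. In Model \ref{mod:rw} with $r\ge3$, these matrices do not depend on $\tau$. Neither do the two curves, in any embedding dimension.
\end{remark}

\section{Changepoint analysis}\label{sec:analysis}

\subsection{Estimation of increment moments from network realizations}

Averaging networks over a long window estimates the latent positions but erases the increments. We use the average only to build a linear map that turns differences of adjacency matrices into increments. The resulting estimates are very noisy but nearly unbiased. Multiplying $r$ of them, computed from disjoint sets of edges, gives a nearly unbiased estimate of $M_t$.

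\begin{definition}[Lifting map]
Let $\bU\in\R^{n\times d}$ have $S=\bU^\top\bU/n$ positive definite. For $\bQ\in\R^{n\times n}$ and $\Omega\in\R^{d\times d}$, put $\bG=\bQ\bU/n$, let $N$ be the unique solution of $NS+SN=\bU^\top\bG/n-\Omega S$, and define
\[
\cL_{\bU}(\bQ,\Omega)=(\bG-\bU N)S^{-1}.
\]
\end{definition}

This map is linear. For every $\bV\in\R^{n\times d}$,
\begin{equation}\label{eq:lift}
\cL_{\bU}\big(\bV\bU^\top+\bU\bV^\top,\ (\bU^\top\bV-\bV^\top\bU)/n\big)=\bV,
\end{equation}
because $N=\bV^\top\bU/n$ solves the equation in that case.

Fix a small constant $\eps$ and put $w=2\lceil\eps m/2\rceil$. The \emph{windows} are the intervals $(aw/2,aw/2+w]$, $a=0,1,\dots$, contained in $(0,m]$, together with $(m-w,m]$. Every interval of length $w/2$ lies in a window. For an interval $J$ of length $h\ge C$, sample a fixed smooth bump to obtain a probability vector $\pi_J$ on $J$ that vanishes at the first $k$ points. By summation by parts, for $j\le k$,
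\begin{equation}\label{eq:weights}
\sum_t\pi_J(t)\nabla^jf_t=\sum_{t\in J}a_tf_t\qquad\text{with }|a_t|\le Ch^{-j-1}.
\end{equation}
To \emph{clip} a matrix is to project each row onto the ball of radius $B$.

\begin{algorithm}[ht]
\caption{Increment moments in a window $I$}\label{alg}
\begin{algorithmic}[1]
\State Give each pair of vertices an independent uniform color in $\{0,\dots,r\}$, the same for all times and windows. Let $\bC_l$ be $r+1$ times the indicator matrix of color $l$, and put $\bA_t^l=\rho^{-1}\bC_l\circ\bA_t$.
\State For $0\le j<k$, put $\hat\bQ_j=\sum_t\pi_I(t)m^j\nabla^j\bA_t^0$. Let $\bU$ be the clipped $d$-dimensional spectral embedding of $\hat\bQ_0$.
\State For $j=1,\dots,k$, define the affine map
\[
\Phi_j(\bQ)=\cL_{\bU}\Big(\bQ-\sum_{0<a<j}\tbinom ja\hat\bV_a\hat\bV_{j-a}^\top,\ -\frac1n\sum_{0<a<j}\tbinom{j-1}a\big(\hat\bV_a^\top\hat\bV_{j-a}-\hat\bV_{j-a}^\top\hat\bV_a\big)\Big),
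\]
and if $j<k$, let $\hat\bV_j$ be $\Phi_j(\hat\bQ_j)$, clipped.
\State For $t\in I$ and $1\le l\le r$, let $\hat\xi^l_{t,1},\dots,\hat\xi^l_{t,n}$ be the rows of $\Phi_k(m^k\nabla^k\bA_t^l)$.
\State For an interval $J\subset I$, output $\hat M_J=\sum_t\pi_J(t)\,n^{-1}\sum_i\hat\xi^1_{t,i}\otimes\dots\otimes\hat\xi^r_{t,i}$.
\end{algorithmic}
\end{algorithm}

For $k=1$ the sums in Step 3 are empty. To localize changepoints, we cut time into short blocks, compare the values of $\hat M_J$ on nearby blocks, and combine the comparisons by the majority votes of Lemma \ref{lem:vote}.

\subsection{Optimality of the localizing estimator}

Put $\hg=1+(n\lambda)^{-1/(2k+1)}$ if $r=1$, and $\hg=1+(n\lambda^r)^{-1}$ if $r\ge2$. In all lower bounds, $B$ is large enough and $\gamma$ is small enough for the model to contain the examples constructed in the Appendix.

\begin{theorem}\label{thm:gen}
Consider Model \ref{mod:gen}.
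\begin{enumerate}
\item[(a)] There is a polynomial-time estimator $(\hat K,\hat\tau_1,\dots,\hat\tau_{\hat K})$ with the following property, uniformly over the model. On an event $\cE'$ of probability at least $1-C(m/D)e^{-cD/\hg}-o(1)$ we have $\hat K=K$, and for all $j\le K$ and $x>0$,
\[
\PP\big(\cE',\ |\hat\tau_j-\tau_j|>x\,\hg\big)\le Ce^{-cx}.
\]
\item[(b)] Suppose $\hg\ge C$, $K=1$ and $D=m/4$. For every estimator there is an LPP in the model with
\[
\PP\big(|\hat\tau_1-\tau_1|\ge c\min\{\hg,m\}\big)\ge1/3.
\]
\item[(c)] Suppose $r\ge2$, $\hg\ge C$, $m/D\to\infty$ and $3^k\le D\le c\,\hg\log(m/D)$. For every estimator there is an LPP in the model with $K=2$ and $\PP(|\hat\tau_1-\tau_1|\ge D/2)\ge1/3$.
\end{enumerate}
For $r\ge2$, the processes in (b) and (c) have increment distributions that are exactly constant on each segment, and their changes have index $r$.
\end{theorem}

\begin{remark}
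Parts (a) and (b) identify the localization error. For $r\ge2$, parts (a) and (c) also identify the smallest workable spacing, $D\asymp\hg\log(m/D)$, including its logarithm. For $r=1$, the lower bound uses the small drift that Model \ref{mod:gen} permits within a segment.
\end{remark}

\subsection{Localization for random walks}\label{sec:rw}

Independent increments accumulate, so they can be observed at a longer time scale, where the noise is smaller. The price is the central limit theorem: after $\ell$ steps, the standardized $r$th cumulant has shrunk by a factor $\ell^{1-r/2}$. We therefore need a statistic that isolates this cumulant exactly.

A \emph{filter of scale $\ell$} is a function $\psi$ on the integers, supported on an interval of length at most $C\ell$, with $|\psi|\le C/\ell$ and $\sum_t\psi(t)P(t)=0$ for all polynomials $P$ of degree at most $2k$. Fix disjoint sets of vertices $\cV_0,\dots,\cV_r$ of a common size $n'\asymp n$ divisible by $r$, and split $\cV_0$ into $r$-tuples. For filters supported in a window $I$, let $U_j$ be the rows of the matrix $\bU$ of Algorithm \ref{alg}, computed from the window that ends where $I$ begins. With $\omega$ a primitive $r$th root of unity, put
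\begin{align}
Y_i^l&=\frac{m^k}{\ell^{k-1/2}}\sum_t\psi_l(t)\,\frac1{\rho n'}\sum_{j\in\cV_l}(\bA_t)_{ij}U_j,\notag\\
T(\psi_1,\dots,\psi_r)&=\mathrm{Re}\,\frac1{n'}\sum_{\text{tuples }(i_1,\dots,i_r)}\ \bigotimes_{l=1}^r\Big(\sum_{a=1}^r\omega^aY^l_{i_a}\Big).\label{eq:T}
\end{align}
The roots of unity cancel all cumulants of order below $r$. Our estimator first finds $\tau$ roughly, by voting. It then uses $T$ to extrapolate from the two sides of the changepoint, and finds where the extrapolations meet.

The lower bound holds separately for every pair of distributions of the following kind.

\begin{definition}
A \emph{smooth pair of index $r$} is a pair of densities $f^\pm(x)=(1/64-x^2)_+^{2r}\phi^\pm(x)$, with $\phi^\pm$ smooth and positive on $[-1/8,1/8]$, whose moments first differ at order $r$.
\end{definition}

To obtain one, add to any such $f^-$ a small multiple of the $r$th derivative of a bump function supported in $(-1/8,1/8)$.

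\begin{theorem}\label{thm:rw}
Consider Model \ref{mod:rw}, and put $\hw=1+\sqrt{L^r/n}+L^{r-1}/n$, with $L$ as in \eqref{eq:L}.
\begin{enumerate}
\item[(a)] Suppose $\hw=o(m)$. For every $\alpha>0$ there are a polynomial-time estimator and a constant $C_\alpha$ such that $\PP(|\hat\tau-\tau|>C_\alpha\hw)\le\alpha$, uniformly over the model.
\item[(b)] Let $F^\pm$ be given by any smooth pair of index $r$ on the first coordinate axis, and let $C,c$ depend on the pair. If $\hw\ge C$, then for every estimator, even one that knows $F^\pm$, there is an LPP in the model with these increments and
\[
\PP\big(|\hat\tau-\tau|\ge c\min\{\hw,m\}\big)\ge1/3.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
When $n\rho\ge1$, the quantity $L$ is the number of steps after which the randomness of the walk is comparable to the averaged edge noise. The rate has an elbow at $L^{r-2}=n$. Below the elbow, the changepoint can be placed more precisely than the averaging length $L$. Above it, many averaging intervals must be pooled.
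\end{remark}

Call localization \emph{consistent} if $|\hat\tau-\tau|/m\to0$ in probability, uniformly over the model.

\begin{corollary}[The number of visible moments]\label{cor:visible}
Let $m\asymp n^{s_1}$ and $n\rho\asymp n^{s_2}$, with $s_1>0$ and $0<s_2\le1$. Put
\[
r^*=\frac{1+s_1}{2ks_1-s_2}=\lim\frac{\log(nm)}{\log(1/\lambda)}
\]
if $2ks_1>s_2$, and $r^*=\infty$ otherwise. In Model \ref{mod:gen} with $K=1$ and $D=m/4$, consistent localization is possible if and only if $r=1$ or $r<r^*$. In Model \ref{mod:rw} it is possible if and only if $r<1+2kr^*$.
\end{corollary}

\begin{corollary}[The random walk of \cite{chen}]\label{cor:chen}
Let $\rho=1$ and $X_0=c_0>0$, and fix $c_1>0$ with $c_0+c_1\le1$. At each step let $X_t$ independently increase by $c_1/m$ or stay fixed. Let the probability of an increase be $p$ up to time $\lfloor t^*m\rfloor$ and $q$ afterwards, where $p\ne q$ are fixed in $(0,1)$. The minimax rate, in probability, for estimating $t^*\in[1/B,1-1/B]$ is $m^{-1}+n^{-3/4}m^{-1/2}$.
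\end{corollary}

\subsection{Changepoint detection}

The detection test in \cite{chen} is calibrated by simulation from a specified random walk. Theorem \ref{thm:gen} allows the null hypothesis to contain every regular aligned LPP whose $k$th increments have a constant distribution.

\begin{corollary}\label{cor:detect}
In Model \ref{mod:gen} with $D=m/4$, consider testing $K=0$ against $K\ge1$. If $\hg/m\to0$, then the test that rejects when $\hat K\ge1$ has both error probabilities tending to zero uniformly. If $r\ge2$ and $\hg/m\to\infty$, then for every test the sum of the two worst-case error probabilities is at least $1-o(1)$.
\end{corollary}

\section{Conclusion and Discussion}\label{sec:disc}

We have found the localization rate for changepoints of every order and index, both for general latent position processes and for random walks. Networks carry information about moments of the increments that a mirror does not record. When the increments lie polynomially below the noise, however, only finitely many moments can be monitored, and Corollary \ref{cor:visible} counts them.

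Our results concern rates. We have not optimized constants or studied finite-sample performance. The estimators use the parameters of the model, including $r$ and $\gamma$, and the size $\gamma$ of the change is fixed. Adaptation, vanishing changes, singular $\Sigma_t$ and indefinite inner products are not treated. It would also be interesting to know where Markov processes with position-dependent increments fall between our two rates.

\appendix

\section{Proofs of some basic lemmas}

The constant $\eps$ is eventually fixed in terms of $d,k,r,B,\gamma$. The constants in bounds of the form $C\eps$ and $O(\eps)$ do not depend on it.

We use three elementary facts. The first is the Leibniz rule
\begin{equation}\label{eq:leibniz}
\nabla^j(fg)_t=\sum_{a=0}^j\tbinom ja\,\nabla^af_t\,\nabla^{j-a}g_{t-a}.
\end{equation}
For the second, let $b(u)=\binom{u+k-1}{k-1}$, regarded as a polynomial of degree $k-1$. For $t>t_0$,
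\begin{equation}\label{eq:integrate}
X_t=P(t)+m^{-k}\sum_{t_0<s\le t}b(t-s)\xi_s,
\end{equation}
where $P$ has degree below $k$ and is determined by $X_{t_0-k+1},\dots,X_{t_0}$.

The third follows from equivalence of norms. If $J$ has length $\ell\ge C$ and $P$ is a polynomial of bounded degree, then on any fixed dilate of $J$,
\begin{equation}\label{eq:poly}
|\nabla^jP|\le C\ell^{-j}\Big(\ell^{-1}\sum_{t\in J}P(t)^2\Big)^{1/2}.
\end{equation}
Let $\Pi_Jf$ be the least squares fit to $f$ on $J$ by a polynomial of a given degree. Expanding in orthonormal polynomials and using \eqref{eq:poly} gives, for $u$ in the dilate,
\begin{equation}\label{eq:extrap}
\ell^j\nabla^j(\Pi_Jf)(u)=\sum_{t\in J}a_tf_t\qquad\text{with }|a_t|\le C/\ell .
\end{equation}

\begin{lemma}[Voting]\label{lem:vote}
Let $(\theta_t)$ be vectors satisfying the conditions placed on $(M_t)$ in Model \ref{mod:gen}. Cut time into blocks of length $h\le D/10$. Suppose each block is good or bad, and is bad with conditional probability at most $2^{-8}$ given the status of the earlier blocks.

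Suppose also that for any two blocks in an interval of length $D$ we have a pair of estimates with the following property on an event $\cE$. If both blocks are good and each lies within a segment, then after a common isometry each estimate is within $\gamma/20$ of a weighted average of $\theta_t$ over its block.

Then the conclusion of Theorem \ref{thm:gen}(a) holds, with $h$ in place of $\hg$ and $\PP(\cE^c)$ in place of $o(1)$.
\end{lemma}

\begin{proof}
Say that two blocks \emph{agree} if their estimates are within $\gamma/2$. For blocks as in the hypothesis, the distance between the estimates is at most $3\gamma/20$ within a segment and at least $16\gamma/20$ across a changepoint. So they agree exactly when they lie in the same segment.

Group the blocks into consecutive \emph{stretches} of $q=\lfloor D/(10h)\rfloor$ blocks. A stretch has at least $q/4$ bad blocks with probability at most $2^q2^{-8q/4}=2^{-q}$, and there are at most $20m/D$ stretches. Let $\cE'$ be the part of $\cE$ on which this happens in no stretch, and work on $\cE'$.

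Flag stretch $a$ if most of the $q^2$ pairs of blocks from stretches $a-1$ and $a+1$ disagree. More than $9/16$ of these pairs consist of two good blocks. Hence every stretch containing a changepoint is flagged, and every flagged stretch contains a changepoint or is adjacent to one that does. The runs of flagged stretches therefore correspond to the changepoints. Let $\hat K$ be their number.

If the $j$th run starts at $a$, then $\tau_j$ lies in stretch $a$ or $a+1$. Label a block of these two stretches \emph{old} if it agrees with most blocks of stretch $a-1$, and \emph{new} otherwise. Every good block, except possibly the one containing $\tau_j$, is labeled correctly. Let $\hat\tau_j$ be a block boundary that minimizes the number of new labels on its left plus the number of old labels on its right.

Suppose $\hat\tau_j$ is $y$ blocks from the left end of the block containing $\tau_j$. By minimality, at least $y/2-1$ of the $y$ intervening blocks are bad. This has probability at most $2\cdot2^y2^{-8(y/2-1)}=2^9\,8^{-y}$. Summing over $y$ proves the tail bound.
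\end{proof}

\begin{lemma}[Accuracy of the lifting map]\label{lem:pilot}
For a regular LPP there is an event $\cE$ of probability $1-o(1)$, determined by the trajectories, the colors and the edges of color $0$, on which the following holds. For each window $I$ there is an orthogonal $W$ such that
\[
\|\bU-\bX_tW\|_F\le C\eps\sqrt n\quad\text{for all $t$ within distance $2w$ of $I$}.
\]
If the LPP is aligned, then for $t\in I$ and $1\le l\le r$ the matrix $\bar\bV_t^l=\Phi_k\big(\bC_l\circ m^k\nabla^k(\bX_t\bX_t^\top)\big)$ satisfies
\[
\|\bar\bV_t^l\|_{2\to\infty}\le C,\qquad \|\bar\bV_t^l-\bV_t^{(k)}W\|_F\le C\eps\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $\cE$ be the event that:
\begin{enumerate}
\item[(i)] for all times and all $a,a'\le k$, the averages of $V_t^{(a)}$, $V_s^{(a)}V_t^{(a')\top}$ and $\xi_t^{\otimes r}$, over all vertices and over each $\cV_l$, are within $\eps$ of their expectations;
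\item[(ii)] $\|\bC_l-\mathbf 1\mathbf 1^\top\|_2\le\eps n$ for each $l$;
\item[(iii)] in each window, each $\hat\bQ_j$ is within $\eps n$, in spectral norm, of its mean given the trajectories and colors.
\end{enumerate}
Part (i) has probability $1-o(1)$ by Hoeffding's inequality, since $\log m=o(n)$. For the other parts we use the matrix Bernstein inequality \cite{tropp}. It states that if independent centered symmetric $n\times n$ matrices $Z_i$ have $\|Z_i\|_2\le u$ and $\|\sum\EE Z_i^2\|_2\le v$, then
\[
\PP\Big(\Big\|\sum Z_i\Big\|_2\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2v+2ux/3}\Big).
\]
For (ii), take $u=C$ and $v=Cn$. For (iii), by \eqref{eq:weights}, take $u=C_\eps/(\rho m)$ and $v=C_\eps n/(\rho m)$. Then \eqref{eq:regime} gives $\PP(\cE)\to1$. From now on we work on $\cE$.

Put $\bQ_t^{(j)}=m^j\nabla^j(\bX_t\bX_t^\top)$. By \eqref{eq:leibniz},
\begin{equation}\label{eq:Q}
\bQ_t^{(j)}=\sum_{a=0}^j\tbinom ja\bV_t^{(a)}\bV_{t-a}^{(j-a)\top}.
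\end{equation}
This is a sum of boundedly many matrices $xy^\top$, where $x$ and $y$ have bounded entries. Since $Z\circ xy^\top=\mathrm{diag}(x)\,Z\,\mathrm{diag}(y)$, part (ii) gives $\|\bC_l\circ\bQ_t^{(j)}-\bQ_t^{(j)}\|_2\le C\eps n$. For $a<k$, each row of $\bV_t^{(a)}$ moves by at most $B/m$ per step. Together with (iii), this gives $\|\hat\bQ_j-\bQ_t^{(j)}\|_2\le C\eps n$ for $j<k$ and $t$ within distance $2w$ of $I$.

By (i), the smallest singular value of $\bX_t$ satisfies $\sigma_d^2(\bX_t)\ge n/(2B)$. By Weyl's inequality, the unclipped embedding $\tilde\bU$ has $\|\tilde\bU\tilde\bU^\top-\bX_t\bX_t^\top\|_F\le C\eps n$. Lemma 5.4 of \cite{tu} states that, for $n\times d$ matrices,
\[
\min_{W\text{ orthogonal}}\|\tilde\bU-\bX W\|_F^2\le\frac{\|\tilde\bU\tilde\bU^\top-\bX\bX^\top\|_F^2}{2(\sqrt2-1)\sigma_d^2(\bX)}.
\]
Apply it at one time in $I$. Clipping does not increase the error, and the rows of $\bX_t$ move by $O(\eps)$ over the stated range. This proves the first claim.

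In particular $S\succeq I/(4B)$ for small $\eps$. The definition of $\cL_{\bU}$ then gives
\begin{equation}\label{eq:Lbound}
\|\cL_{\bU}(\bQ,\Omega)\|_F\le C\big(\|\bQ\bU/n\|_F+\sqrt n\|\Omega\|_2\big),\qquad
\|\cL_{\bU}(\bQ,\Omega)\|_{2\to\infty}\le C\big(\max_{i,j}|\bQ_{ij}|+\|\Omega\|_2\big).
\end{equation}
The second inequality bounds the rows of $\bar\bV_t^l$.

Now suppose the LPP is aligned. We prove by induction on $j\le k$ that, for $t\in I$,
\begin{equation}\label{eq:induct}
\|\bQ-\bQ_t^{(j)}\|_2=O(\eps n)\quad\Longrightarrow\quad\|\Phi_j(\bQ)-\bV_t^{(j)}W\|_F=O(\eps\sqrt n).
\end{equation}
The cases $a<j$ show that $\|\hat\bV_a-\bV_s^{(a)}W\|_F=O(\eps\sqrt n)$ for all $s$ within $k$ steps of $I$. Alignment says that $\EE X_{t-1}V_t^{(1)\top}$ is symmetric. Applying $m^{j-1}\nabla^{j-1}$ shows that
\[
\EE X_{t-1}V_t^{(j)\top}+\sum_{0<a<j}\tbinom{j-1}a\,\EE V_{t-1}^{(a)}V_{t-a}^{(j-a)\top}
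\]
is symmetric too. Combine this with (i) and \eqref{eq:Q}. The two arguments of $\cL_{\bU}$ in $\Phi_j(\bQ)$ then differ from those in \eqref{eq:lift}, for $\bV=\bV_t^{(j)}W$, by $O(\eps n)$ and $O(\eps)$ respectively. Linearity and \eqref{eq:Lbound} give \eqref{eq:induct}. The case $j=k$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}(a)}

Condition on the trajectories, the colors and the edges of color $0$, and assume that $\cE$ holds. Fix a window. The $r$ matrices in Step 4 of Algorithm \ref{alg} are now independent, with means $\bar\bV_t^l$. Lemma \ref{lem:pilot}, the Cauchy--Schwarz inequality and part (i) of $\cE$ give
\begin{equation}\label{eq:bias}
\EE\hat M_J=(W^\top)^{\otimes r}\sum_t\pi_J(t)M_t+O(\eps).
\end{equation}

The noise in each of these matrices is $\cL_{\bU}(\bZ,0)$, where $\bZ$ is symmetric and has independent centered entries of variance at most $Cm^{2k}/\rho$ above the diagonal. For any $H\in\R^{n\times d}$,
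\[
\mathrm{Var}\langle H,\bZ\bU/n\rangle=\frac1{n^2}\sum_{i<j}\mathrm{Var}(\bZ_{ij})\big(\langle H_i,U_j\rangle+\langle H_j,U_i\rangle\big)^2\le\frac C\lambda\|H\|_F^2 .
\]
The noise is a linear function of $\bZ\bU/n$ with bounded operator norm, by \eqref{eq:Lbound}. Its covariance operator therefore has norm at most $C/\lambda$.

Each coordinate of $n^{-1}\sum_i\bigotimes_l\hat\xi^l_{t,i}$ thus has the form $n^{-1}\sum_i\prod_l(a_i^l+E_i^l)$. Here $|a_i^l|\le C$, and $E^1,\dots,E^r$ are independent centered vectors whose covariance matrices $K_l$ have norm at most $C/\lambda$. Expand the product according to the set $\Lambda$ of noise factors. Terms with different $\Lambda$ are uncorrelated. For nonempty $\Lambda$, the variance is $n^{-2}v^\top(\circ_{l\in\Lambda}K_l)v$, for a vector $v$ with bounded entries. An entrywise product is a principal submatrix of a Kronecker product, so this variance is at most $C\lambda^{-|\Lambda|}/n$.

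Terms at times more than $k$ apart are independent. If $J$ has length $h$, it follows that
\[
\EE\|\hat M_J-\EE\hat M_J\|^2\le\frac{C(1+\lambda^{-r})}{nh}.
\]
For $r=1$ the estimator is affine, so we may first sum over $t$. By \eqref{eq:weights}, the entries of $\bZ$ then have variance at most $Cm^{2k}h^{-2k-1}/\rho$, and the bound becomes $C/(n\lambda h^{2k+1})$.

Fix $\eps$ so that the error in \eqref{eq:bias} is at most $\gamma/40$. Use blocks of length $h=\lceil C_0\hg\rceil$. Call a block $J$ bad if $\|\hat M_J-\EE\hat M_J\|>\gamma/40$ in one of the boundedly many windows containing it. For large $C_0$ this has probability at most $2^{-8}$. Different blocks use different networks, so they are independent.

Apply Lemma \ref{lem:vote} with spacing $D'=\min\{D,w/2\}\ge\eps D/2$, comparing two blocks in a window that contains both. This proves the claim if $h\le D'/10$. Otherwise the claim is vacuous for large $C$. \qed

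\section{Proof of Theorem \ref{thm:rw}(a)}

Since $\tau\in[m/B,m-m/B]$, we may restrict attention to times in $(2w,m-2w]$. Let $\cF_t$ be generated by the colors and by the latent positions and networks up to time $t$. Let $\kappa_s$ be the $r$th cumulant tensor of $\xi_s$. Its jump at $\tau$ equals $\Gamma$, because the lower moments do not change.

\subsection{Mean and variance of the statistic}

\begin{lemma}\label{lem:T}
Let $\psi_1,\dots,\psi_r$ be filters of scale $\ell$, supported in $(t_0,t_0+C\ell]\subset I$. Write $\EE_0$ for expectation given $\cF_{t_0}$, and put
\[
\nu=1+\frac1{\lambda\ell^{2k}},\qquad R_t^l=\frac1{n'}\sum_{j\in\cV_l}U_j(\EE_0X_t^j)^\top,\qquad g_l(s)=\ell^{1-k}\sum_{t\ge s}\psi_l(t)b(t-s)R_t^l .
\]
Then $\EE_0\|T-\EE_0T\|^2\le C\nu^r/n$, and
\begin{align}
\EE_0T&=\ell^{-r/2}\sum_{s>t_0}\big(g_1(s)\otimes\dots\otimes g_r(s)\big)\kappa_s&&(r\ge2),\label{eq:meanr}\\
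\EE_0T&=m^k\ell^{1/2-k}\sum_t\psi_1(t)\,R_t^1\,\frac1{n'}\sum_{i\in\cV_0}\EE_0X_t^i&&(r=1).\label{eq:mean1}
\end{align}
On $\cE$ we have $R_t^l=W^\top\Sigma_u+O(\eps)$ for all $t,u\in I$ with $t>t_0$.
\end{lemma}

\begin{proof}
The weights $U_j$ are bounded and $\cF_{t_0}$-measurable. Given $\cF_{t_0}$, different vertices have independent futures. This gives \eqref{eq:mean1}. The last assertion follows from Lemma \ref{lem:pilot} and part (i) of $\cE$, since $\EE_0X_t^j=X_{t_0}^j+O(\eps)$.

Let $r\ge2$. Then $\EE\xi_s$ is constant, so $\EE_0X_t^j$ and $R_t^l$ are polynomials in $t$ of degree at most $k$. The filters annihilate their products. Given the trajectories in $\cV_0$, the $r$ factors in \eqref{eq:T} are independent. Averaging each over everything else, and using \eqref{eq:integrate}, replaces $Y_i^l$ by
\[
m^k\ell^{1/2-k}\sum_t\psi_l(t)R_t^lX_t^i=\ell^{-1/2}\sum_{s>t_0}g_l(s)(\xi_s^i-\EE\xi_s).
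\]
These vectors are independent and identically distributed over $i$. Forming $\sum_a\omega^aY_{i_a}^l$ multiplies each joint cumulant of order $j$ by $\sum_a\omega^{aj}$. This is $0$ for $1\le j<r$ and $r$ for $j=r$. The joint moment of order $r$ is therefore $r$ times the joint cumulant for one vertex. There are $n'/r$ tuples, and cumulants add over $s$. This proves \eqref{eq:meanr}.

For the variance, first condition on all trajectories as well. The vectors $Y_i^l$ are then independent, with variances at most $C/(\lambda\ell^{2k})$ and means $(n')^{-1}\sum_{j\in\cV_l}z^l_{ij}U_j$, where
\[
z^l_{ij}=m^k\ell^{1/2-k}\sum_t\psi_l(t)\langle X_t^i,X_t^j\rangle .
\]
By \eqref{eq:integrate}, $X_t^j-\EE_0X_t^j$ is a sum of at most $C\ell$ independent centered terms of size $O(\ell^{k-1}m^{-k})$. Each of its $L^p$ norms is thus $O(\ell^{k-1/2}m^{-k})$. Hence $z^l_{ij}-\EE_0z^l_{ij}$ has bounded conditional moments of every fixed order. For $r\ge2$ we have $\EE_0z_{ij}^l=0$. For $r=1$ the statistic is linear, so we may subtract this mean.

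Given the trajectories, the tuples are independent. The expected conditional variance is therefore at most $C\nu^r/n$. The conditional mean is an average over a tuple and one vertex from each of $\cV_1,\dots,\cV_r$. Its terms have bounded second moments. Two terms are independent unless they share a vertex, and a fraction $O(1/n)$ of the pairs do so. Its variance is at most $C/n$.
\end{proof}

We construct filters as follows. Fix a smooth $\chi$ that equals $1$ on $[-1,2]$ and is supported in $(-2,3)$. Define the \emph{profile}
\[
f_{\ell,s_0}(s)=\sum_{a=0}^{k+1}(-1)^a\tbinom{k+1}a\,\chi\Big(\frac{s-s_0}\ell-5a\Big).
\]
It equals $1$ on $[s_0-\ell,s_0+2\ell]$. As a difference of order $k+1$, it is orthogonal to polynomials of degree at most $k$. With $\nabla^*f(t)=f(t)-f(t+1)$, a profile $f$ of scale comparable to $\ell$ gives the filter $\psi=\ell^{k-1}(\nabla^*)^kf$. Summing $k$ times gives $\ell^{1-k}\sum_{t\ge s}\psi(t)b(t-s)=f(s)$. So if $\psi_l$ has profile $f$, then on $\cE$,
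\begin{equation}\label{eq:profile}
g_l(s)=f(s)W^\top\Sigma_u+O(\eps)\qquad(u\in I).
\end{equation}

\subsection{Coarse localization}

For a large constant $\ell_0$ and a small constant $\eps'$, chosen after $\eps$ and $\alpha$, put
\[
\ell=\min\big\{\ell_0+\lceil\lambda^{-1/(2k)}\rceil,\ \lfloor\eps'm\rfloor\big\},\qquad \sigma^2=\ell^{r-2}\nu^r/n .
\]
Then $\ell\le CL$ and $\ell\nu\le C_{\eps'}L$. If the first term attains the minimum, then $\nu\le2$ and $\ell\sigma^2\le CL^{r-1}/n\le C\hw$. If the second does, then $\sigma^2\le C_{\eps'}L^r/(nm^2)\to0$. We use blocks of length $h=C_0\ell\lceil\sigma^2\rceil$, with $C_0$ a large integer. Since $\hw=o(m)$, eventually $h\le C\eps'm$.

For $r\ge2$, give $\psi_1$ and $\psi_2$ the profile $f=f_{\ell,s_0}$. Give the other filters the profile $f_{(5k+8)\ell,s_0}$, which equals $1$ on the support of $f$. Suppose the interval in Lemma \ref{lem:T} lies within a segment. By \eqref{eq:meanr} and \eqref{eq:profile}, on $\cE$ the statistic $\ell^{r/2}T/\sum_sf(s)^2$ has conditional mean
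\[
(W^\top)^{\otimes r}\theta_{s_0}+O(\eps),\qquad\text{where }\theta_t=\Sigma_t^{\otimes r}\kappa_t .
\]
Its conditional variance is at most $C\sigma^2$, whether or not $\cE$ holds. In each block, average these statistics over consecutive disjoint intervals. Their deviations from their conditional means are martingale differences. So, given the past, the averaged deviation has mean square at most $C\sigma^2\ell/h\le C/C_0$.

For $r=1$, use instead the block statistic
\[
\sum_t\pi_J(t)\,m^k\nabla^k\Big(\frac1{\rho n'^2}\sum_{i\in\cV_0,\,j\in\cV_1}(\bA_t)_{ij}U_j\Big).
\]
Given all trajectories and the earlier networks, its variance is at most $C/(n\lambda h^{2k+1})\le C\sigma^2\ell/h$. By \eqref{eq:leibniz} and Lemma \ref{lem:pilot}, on $\cE$ its conditional mean is $W^\top\sum_t\pi_J(t)\theta_t+O(\eps)$, where
\[
\theta_t=\sum_{a=0}^k\tbinom ka\,\EE\big[X_{t-1}V_t^{(a)\top}\big]\,\EE V_{t-a}^{(k-a)} .
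\]
The terms $a=0$ and $a=k$ sum to $(\Sigma_t+\mu_t\mu_t^\top)\EE\xi_t+O(1/m)$. The others change by $O(1/m)$ per step.

In both cases, $\theta_t$ jumps at $\tau$ by at least $\gamma'=\gamma B^{-r}/2$, and otherwise changes by $O(1/m)$ per step. Call a block bad if its deviation exceeds $\gamma'/40$ in some window containing it. For small $\eps$ and large $C_0$, Lemma \ref{lem:vote} applies with gap $\gamma'$ and $D=w/2$. Taking $\eps'$ small gives an estimate $\tilde\tau$ with
\[
\PP\big(\cE,\ |\tilde\tau-\tau|\le C_\alpha h\big)\ge1-\alpha/2,
\]
where $C_\alpha$ does not depend on $\eps'$. If $\sigma^2\ge1$, then $h\le C\ell\sigma^2\le C\hw$, and we take $\hat\tau=\tilde\tau$.

\subsection{Refinement}

Suppose $\sigma^2<1$, and put $\ell_1=\lceil C_\alpha\rceil h$. Choose the integer $a$ with $\tilde\tau\in((a+4)\ell_1,(a+5)\ell_1]$. Let $J=(a\ell_1,(a+9)\ell_1]$, with thirds $J_1,J_2,J_3$. If the coarse step succeeds, then $\tau\in J_2$. This allows only three values of $a$. By a union bound, it is enough to analyze a fixed $J$ with $\tau\in J_2$.

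Redefine $\ell=9\ell_1$, and $\nu$ accordingly. Then $\ell\nu\le C_{\alpha,\eps'}L$. For small $\eps'$, the filters below fit in one window.

Give $\psi_2,\dots,\psi_r$ the profile $f_{\ell,a\ell_1}$. These filters vanish on $J$. So for $l\ge2$, the function $g_l$ is a polynomial of degree below $k$ on $J$. For $u\in J$ define a filter $\psi^u$ by
\[
\sum_t\psi^u(t)f_t=\ell^{k-1}\nabla^{k-1}\big(\Pi_{J_3}f-\Pi_{J_1}f\big)(u),
\]
where the fits have degree $k(r+1)$. It is a filter by \eqref{eq:extrap}. Put
\[
T_u=T(\psi^u,\psi_2,\dots,\psi_r),\qquad \hat\tau=\operatorname*{argmin}_{u\in J}\|T_u\| .
\]

By Lemma \ref{lem:T}, $\EE_0T_u=\ell^{-r/2}\ell^{1-k}\sum_t\psi^u(t)e(t)$, where
\[
e(t)=\sum_{t_0<s\le t}b(t-s)\big(R_t^1\otimes g_2(s)\otimes\dots\otimes g_r(s)\big)\kappa_s\qquad(r\ge2),
\]
and $e(t)=m^kR_t^1\,(n')^{-1}\sum_{i\in\cV_0}\EE_0X_t^i$ for $r=1$. Let $\beta(u)=\binom{u+k-1}k$, so that $\sum_{\tau<s\le t}b(t-s)=\beta(t-\tau)$. We claim that on $J$,
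\[
e(t)=e_0(t)+1_{\{t>\tau\}}\Delta(t),
\]
where $e_0$ and $\Delta$ are polynomials of degree at most $k(r+1)$, and that on $\cE$,
\begin{equation}\label{eq:Delta}
\Delta(\tau)=\dots=\Delta(\tau-k+1)=0,\qquad \Delta(t)=\beta(t-\tau)\big(\Gamma'+O(\eps)\big)\quad(t\in J_3),
\end{equation}
for a tensor $\Gamma'$ of norm at least $\gamma B^{-r}$.

For $r\ge2$, write $\kappa_s=\kappa_\tau+1_{\{s>\tau\}}\Gamma$. The first part contributes a polynomial $e_0$ on $J$. The second contributes $\sum_{\tau<s\le t}b(t-s)q(s,t)$, where $q$ is a polynomial. By \eqref{eq:profile}, $q=\Gamma'+O(\eps)$ on $J\times J$, with $\Gamma'=(W^\top\Sigma_\tau)^{\otimes r}\Gamma$. The polynomial continuation of this sum to $t\le\tau$ is $-\sum_{t<s\le\tau}b(t-s)q(s,t)$. It vanishes for $\tau-k<t\le\tau$, because $b$ vanishes at $-1,\dots,-(k-1)$.

For $r=1$, each $\EE_0X_t^j$ is a polynomial of degree at most $k$ plus $1_{\{t>\tau\}}m^{-k}\beta(t-\tau)\Gamma$. Multiplying out shows that $\Delta(t)$ is $\beta(t-\tau)$ times a polynomial. On $J_3$ this polynomial equals $\Gamma'+O(\eps)$, with $\Gamma'=W^\top(\Sigma_\tau+\mu_\tau\mu_\tau^\top)\Gamma$. This proves the claim.

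The two least squares fits reproduce $e_0$ and $e_0+\Delta$, so $\EE_0T_u=\ell^{-r/2}\nabla^{k-1}\Delta(u)$. By \eqref{eq:Delta}, $\nabla^{k-1}\Delta(\tau)=0$. Applying \eqref{eq:poly} to $\Delta-\beta(\cdot-\tau)\Gamma'$ on $J_3$ gives $\nabla^k\Delta=\Gamma'+O(\eps)$ on $J$. Therefore
\[
\EE_0T_u=\ell^{-r/2}(u-\tau)\big(\Gamma'+O(\eps)\big).
\]
For small $\eps$, the definition of $\hat\tau$ now gives
\[
|\hat\tau-\tau|\le C\ell^{r/2}\max_{u\in J}\|T_u-\EE_0T_u\| .
\]
The deviation is a polynomial in $u$ of bounded degree. By \eqref{eq:poly} and Lemma \ref{lem:T}, its squared maximum has expectation at most $C\nu^r/n$. Markov's inequality gives
\[
|\hat\tau-\tau|\le C_\alpha(\ell\nu)^{r/2}/\sqrt n\le C'_\alpha\sqrt{L^r/n},
\]
outside an event of probability $\alpha/6$ for each of the three intervals. \qed

\section{Supporting lemmas for the lower bounds}

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts \cite{tsybakov}. The metric $H$ bounds total variation, satisfies $H^2\le\chi^2$, and does not decrease when more data are revealed. For data generated in stages, $H^2$ is at most the sum over stages of the largest conditional value of $H^2$. If two hypotheses have $H\le1/3$ and changepoints $h$ apart, then under one of them any estimator errs by at least $h/2$ with probability at least $1/3$.

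Our examples have the form $X_t=(x_t,Z)$, where $x_t\in[3/8,5/8]$. The vector $Z$ is independent of $(x_t)$ and uniform on the sphere of radius $1/4$ in $\R^{d-1}$; it is absent if $d=1$. Such an LPP is aligned, and $\Sigma_t$ is bounded below.

A \emph{trial with mean $x$} is erased with probability $1-\rho$, and otherwise shows a value in $\{1/4,3/4\}$ with mean $x$. Its probabilities are affine in $x$, and its Fisher information is at most $C\rho$ for $x\in[3/8,5/8]$. In the \emph{one-vertex experiment} we observe, at each time $t$, $n-1$ conditionally independent trials with mean $x_t$.

\begin{lemma}[Decoupling the vertices]\label{lem:decouple}
For two distributions of $(x_t)$, the value of $H^2$ between the network time series is at most $n$ times its value in the one-vertex experiment. The same holds for the Kullback--Leibler divergence.
\end{lemma}

\begin{proof}
Draw independent $O_{ijt}=O_{jit}\sim\mathrm{Bernoulli}(\rho)$. For each ordered pair and each time, independently draw $y_{ijt}\in\{1/4,3/4\}$ with mean $x_t^i$. Join $i$ and $j$ at time $t$ with probability
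\[
O_{ijt}\big(y_{ijt}y_{jit}+\langle Z^i,Z^j\rangle\big)\in[0,1].
\]
This generates the correct networks. Reveal $O$, all $Z^i$, and each $y_{ijt}$ with $O_{ijt}=1$. The networks then carry no further information. Given $O$, the records of different vertices are independent, so the conditional divergence is at most a sum over vertices. Averaging each summand over $O$ gives the one-vertex divergence.
\end{proof}

\begin{lemma}[Replacing one variable]\label{lem:swap}
Let $f^\pm$ be a smooth pair of index $r$. Given $\theta$, suppose we observe independent variables $\zeta_s$ with densities $f_s(\cdot-a_s\theta)$, where $f_s\in\{f^-,f^+\}$, followed by $N$ conditionally independent trials. Suppose the means of the trials lie in $[3/8,5/8]$ and, for fixed $\zeta$, are affine in $\theta$ with slope at most $\delta$ in absolute value. Then the distributions of the data under $\theta\sim f^-$ and $\theta\sim f^+$ satisfy
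\[
H^2\le C\Big(\sum_sa_s^2+N\rho\delta^2\Big)^r,
\]
where $C$ depends only on the pair.
\end{lemma}

\begin{proof}
Let $\Psi$ be the $r$-fold integral of $f^+-f^-$ from $-\infty$. Since the moments of order below $r$ agree, $\Psi$ vanishes outside $[-1/8,1/8]$. It vanishes to order $3r$ at the endpoints, so $\int\Psi^2/f^-<\infty$.

Let $p_\theta$ be the density of the data given $\theta$, and let $\partial$ denote differentiation in $\theta$. Note that $\partial^rp_\theta=0$ wherever $p_\theta=0$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\Big(\int p_\theta(f^+-f^-)\,d\theta\Big)^2=\Big(\int\partial^rp_\theta\,\Psi\,d\theta\Big)^2\le\int p_\theta f^-\,d\theta\int\frac{(\partial^rp_\theta)^2}{p_\theta}\frac{\Psi^2}{f^-}\,d\theta .
\]
Hence $\chi^2\le C\sup_\theta\EE_\theta(\partial^rp_\theta/p_\theta)^2$.

Let $q_\theta$ be the density of $\zeta$ alone. For $j\le r$,
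\[
\frac{\partial^jq_\theta}{q_\theta}=\sum_{\sum_sj_s=j}\frac{j!}{\prod_sj_s!}\prod_s(-a_s)^{j_s}\frac{f_s^{(j_s)}}{f_s}(\zeta_s-a_s\theta).
\]
The factors with $j_s\ge1$ are independent, centered and square integrable. So terms with different sets $\{s:j_s\ge1\}$ are orthogonal, and each set occurs boundedly many times. It follows that $\EE_\theta(\partial^jq_\theta/q_\theta)^2\le C(\sum_sa_s^2)^j$.

The probability of each trial is affine in $\theta$. Thus $\partial^rp_\theta/p_\theta$ is a sum over sets of $j\le r$ trials. The term for a set is a bounded coefficient, times $\partial^{r-j}q_\theta/q_\theta$, times the product of the scores of those trials. Given $\zeta$, the scores are independent and centered, with variance at most $C\rho\delta^2$. The terms are therefore orthogonal, and their second moments sum to at most $C\sum_j(\sum_sa_s^2)^{r-j}(N\rho\delta^2)^j$.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}(b) and (c)}

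Set $x_t=1/2$ for $t\le0$, and let $\xi_t$ now denote $m^k\nabla^kx_t$.

\emph{The case $r\ge2$.} Cut time into cells of length $3^k$. For $0\le u<3^k$, let $s(u)$ be the sum of the ternary digits of $u$, modulo $3$. If $\omega$ is either primitive cube root of unity, then
\[
\sum_u\omega^{s(u)}z^u=\prod_{j<k}\big(1+\omega z^{3^j}+\omega^2z^{2\cdot3^j}\big)
\]
vanishes to order $k$ at $z=1$. So for any polynomial $P$ of degree below $k$, the sum $\sum_{u:s(u)=a}P(u)$ does not depend on $a$. This is Prouhet's partition.

Fix a smooth pair of index $r$. Independently in each cell, draw $\eta_0,\eta_1,\eta_2$ independently from the density $f^-$ or $f^+$ assigned to that cell. Give position $u$ of the cell the increment
\[
\xi=\eta_{s(u)}-(\eta_0+\eta_1+\eta_2)/3 .
\]
Its distribution does not depend on $u$. Its $j$th cumulant is $(2/3)^j+2(-1/3)^j$ times that of $\eta_0$, and this factor is nonzero for $j\ge2$. A switch between $f^-$ and $f^+$ is therefore a changepoint of index $r$.

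By \eqref{eq:integrate} and Prouhet's partition, a completed cell contributes nothing to later values of $x_t$. So $x_t-1/2$ is a linear function of the three variables of the current cell, with coefficients $O(m^{-k})$. The LPP is regular, and the cells are independent in the one-vertex experiment.

Replace the three variables of a cell one at a time, revealing the other two. Lemma \ref{lem:swap}, with no variables $\zeta_s$, gives $H^2\le C(n\rho m^{-2k})^r=C\lambda^r$ for the cell. By Lemma \ref{lem:decouple}, two assignments that differ on cells of total length $h$ give network time series with
\begin{equation}\label{eq:genlower}
H^2\le Cn\lambda^rh .
\end{equation}
For (b), put one changepoint at a cell boundary near $m/3$, and the other about $c\min\{\hg,m\}$ steps later.

For (c), note that $f^+/f^-$ is bounded above and below. So is the likelihood ratio of a cell, and its Kullback--Leibler divergence is therefore at most $CH^2$. Thus \eqref{eq:genlower} holds for that divergence too. Let $D'\in[D,2D]$ be a multiple of $3^k$. For $1\le a\le m/D'-2$, let hypothesis $a$ use $f^+$ on $(aD',(a+1)D']$ and $f^-$ elsewhere. Each hypothesis has divergence at most $CD/\hg\le Cc\log(m/D)$ from the process that always uses $f^-$. For small $c$, Fano's inequality shows that any rule misidentifies a uniformly chosen $a$ with probability at least $1/3$. An estimate within distance less than $D/2$ of $\tau_1$ would identify it.

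\emph{The case $r=1$.} Let $\tau=\lfloor m/3\rfloor$, and compare the deterministic increments
\[
\xi_t=2\gamma1_{\{t>\tau\}},\qquad \xi_t'=2\gamma1_{\{t>\tau+h\}}+c_t .
\]
Here $c_t$ is supported on $J=(\tau+h,\tau+C_1h]$, and is chosen so that $\xi-\xi'$ is orthogonal to polynomials of degree below $k$. Summing the weights in \eqref{eq:extrap}, with $j=0$, over $u\in(\tau,\tau+h]$ achieves this with $|c_t|\le C\gamma/C_1$. For large $C_1$ this is at most $\gamma/40$, and both processes lie in Model \ref{mod:gen}.

By \eqref{eq:integrate}, the two paths agree outside $(\tau,\tau+C_1h]$ and differ by $O((h/m)^k)$ inside. Lemma \ref{lem:decouple} gives $H^2\le Cn\lambda h^{2k+1}$. Take $h=\lfloor c\min\{\hg,m\}\rfloor$. \qed

\section{Proof of Theorem \ref{thm:rw}(b)}\label{app:rwlower}

Set $x_t=1/2$ for $t\le0$, and draw the increments independently from $f^\pm$. Since $\binom{m+k-1}k\le m^k$, we have $x_t\in[3/8,5/8]$. Compare changepoints at $\lfloor m/3\rfloor$ and $\lfloor m/3\rfloor+h$, where $h\le m/3$. We show that in the one-vertex experiment
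\begin{equation}\label{eq:rwlower}
H^2\le Ch\min\{h,L\}L^{-r}.
\end{equation}
By Lemma \ref{lem:decouple}, the choice $h=\lfloor c\min\{\hw,m\}\rfloor$ then proves the theorem. The assumption $\hw\ge C$ ensures that $L$ is large.

Suppose $n\rho<1$, so that $L=m/(n\rho)>h$. Replace one increment while revealing all the others. Lemma \ref{lem:swap} applies with $N\le nm$ and $\delta\le1/m$, and gives $H\le CL^{-r/2}$. The triangle inequality over $h$ replacements gives \eqref{eq:rwlower}.

Suppose $n\rho\ge1$, so that $L=\lambda^{-1/(2k)}$. Cut time into cells of length $\ell=\lceil L\rceil$, completing the last cell with unobserved steps. At the end of each cell, reveal the last $k$ values of $x_t$. Given the past, the data of a cell consist of its trials and the sums $\sum_sP(s)\xi_s$ over the cell, for $P$ of degree below $k$.

Consider replacing the density of one increment $\theta=\xi_u$ of the cell. Each other increment may have either density. Apply \eqref{eq:extrap} on a subinterval of length at least $\ell/3$ that avoids $u$. This gives weights with
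\[
|a_s|\le C/\ell,\qquad \sum_{s\ne u}a_sP(s)=P(u)\quad\text{for all $P$ of degree below $k$}.
\]
Reveal $\zeta_s=\xi_s+a_s\theta$ for every other $s$ in the cell. Then $\sum_{s\ne u}P(s)\zeta_s=\sum_sP(s)\xi_s$, so $\zeta$ determines the values revealed at the end of the cell. For fixed $\zeta$, \eqref{eq:integrate} shows that $x_t$ is affine in $\theta$ with slope $O(\ell^{k-1}m^{-k})$. Lemma \ref{lem:swap} gives, for the data of this cell,
\[
H^2\le C\big(\ell^{-1}+n\ell\rho\,\ell^{2k-2}m^{-2k}\big)^r\le C\ell^{-r},
\]
uniformly in the past.

If the two hypotheses differ at $j$ positions of a cell, the triangle inequality gives $H^2\le Cj^2\ell^{-r}$ for that cell. The numbers $j$ are at most $\min\{h,\ell\}$ and sum to $h$. Summing over cells proves \eqref{eq:rwlower}. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:visible}]
By Theorems \ref{thm:gen} and \ref{thm:rw}, consistency is equivalent to $\hg=o(m)$ and to $\hw=o(m)$, respectively. (In Theorem \ref{thm:rw}(a), let $\alpha$ tend to zero slowly.) For $r=1$, we have $\hg/m=1/m+(n^2\rho m)^{-1/(2k+1)}\to0$. For $r\ge2$, the condition $\hg=o(m)$ reads $nm\lambda^r\to\infty$, which is $r<r^*$.

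In Model \ref{mod:rw} we have $L=\max\{1,\lambda^{-1/(2k)}\}\le m$. Since $L^r/n\le m\,L^{r-1}/n$, the condition $\hw=o(m)$ is equivalent to $L^{r-1}=o(nm)$. This is $r<1+2kr^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chen}]
Constants here may depend on $c_0,c_1,p,q$. We have $L=\max\{1,m/\sqrt n\}$, so $\hw/m\asymp m^{-1}+n^{-3/4}m^{-1/2}$. Theorem \ref{thm:rw}(a) gives the upper bound. The data depend on $t^*$ only through $\lfloor t^*m\rfloor$, which gives the lower bound $c/m$. It remains to prove \eqref{eq:rwlower}, with $r=1$ and $L$ large, for Bernoulli increments.

Lemma \ref{lem:decouple} holds equally with trials taking values in $\{0,1\}$. Their means are bounded away from $0$ and $1$ in the cells where the hypotheses differ. As in Appendix \ref{app:rwlower}, it suffices to show that changing one jump probability alters the data of a cell by $H^2\le C/\ell$.

Let $\eta_s\in\{0,1\}$ indicate a jump at time $s$, and let $u$ be the position being changed. Some set $\Lambda$ of at least $(\ell-1)/2$ other positions in the cell has a common jump probability. By symmetry, call it $p$. Take as reference the distribution under which $\eta_u$ also has mean $p$. Then
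\[
H^2\le\chi^2=C\,\big\|\EE[\eta_u-p\mid\text{data}]\big\|_{L^2}^2,\qquad
\eta_u-p=\frac1{|\Lambda|}\sum_{s\in\Lambda}(\eta_s-p)+\frac1{|\Lambda|}\sum_{s\in\Lambda}(\eta_u-\eta_s).
\]
The first average has $L^2$ norm $O(\ell^{-1/2})$.

For a term of the second, reveal $\eta_u+\eta_s$ and all other jumps. The term vanishes unless $\eta_u+\eta_s=1$. In that case the two orders are equally likely and give the same endpoint. Their paths differ by at most $1/m$, so the corresponding densities $p_1,p_2$ of the trials satisfy $H^2(p_1,p_2)\le Cn\ell/m^2\le C/\ell$. The conditional mean of $\eta_u-\eta_s$ therefore has second moment
\[
\frac12\int\frac{(p_1-p_2)^2}{p_1+p_2}\le H^2(p_1,p_2)\le C/\ell .
\]
Jensen's inequality and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:detect}]
The first statement follows from Theorem \ref{thm:gen}(a), which includes $K=0$. For the second, compare the process that uses $f^-$ in every cell with one that switches to $f^+$ near $m/2$. By \eqref{eq:genlower}, $H^2\le Cn\lambda^rm\to0$.
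\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{athreya} A. Athreya, Z. Lubberts, Y. Park and C. E. Priebe. Euclidean mirrors and dynamics in network time series. \emph{J. Amer. Statist. Assoc.}, 2025.

\bibitem{chen} T. Chen, Z. Lubberts, A. Athreya, Y. Park and C. E. Priebe. Euclidean mirrors and first-order changepoints in network time series. arXiv:2405.11111, 2024.

\bibitem{wyr} D. Wang, Y. Yu and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. \emph{Ann. Statist.} 49, 2021.

\bibitem{padilla} O. H. Madrid Padilla, Y. Yu and C. E. Priebe. Change point localization in dependent dynamic nonparametric random dot product graphs. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{misalign} T. Chen, M. Sharifi Kiasari, A. Athreya, S. Yu, Y. Park, C. E. Priebe, V. Lyzinski and Z. Lubberts. Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072, 2026.

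\bibitem{ezoe} H. Ezoe and R. Hisano. Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589, 2026.

\bibitem{luo} X. Luo, C. Xu, H. Xu, C. M. Madrid Padilla and D. Wang. Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594, 2026.

\bibitem{raimondo} M. Raimondo. Minimax estimation of sharp change points. \emph{Ann. Statist.} 26, 1998.

\bibitem{bnr} A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 2019.

\bibitem{wuyang} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\bibitem{jacod} J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119, 2009.

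\bibitem{bibinger} M. Bibinger and M. Madensoy. Change-point inference on volatility in noisy It\^o semimartingales. arXiv:1711.08736, 2017.

\bibitem{massart} E. Massart and P.-A. Absil. Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. \emph{SIAM J. Matrix Anal. Appl.} 41, 2020.

\bibitem{dallariva} G. V. Dalla Riva. Random dot product graphs as dynamical systems: limitations and opportunities. arXiv:2603.05703, 2026.

\bibitem{good} I. J. Good. A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78, 1975.

\bibitem{prouhet} E. Prouhet. M\'emoire sur quelques relations entre les puissances des nombres. \emph{C. R. Acad. Sci. Paris} 33, 1851.

\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{Proc. ICML}, 2016.

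\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
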